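\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\bp}{bp}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\mono}{mono}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Almost-stable matchings in the Roommates problem:\\ tight lower bounds under the Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instance of the stable roommates problem need not have a stable matching. An almost-stable matching is one with the fewest blocking pairs. Finding it is NP-hard, as is finding a rank-maximal or a generous stable matching. The latter two can be found in time $2^{O(n)}$, where $n$ is the number of agents.

We show that, under the Exponential Time Hypothesis (ETH), almost-stable matchings are strictly harder. No algorithm finds one in time $2^{o(n\log\log n)}$, even when the preference lists are strict and complete. This bound is tight, and we include a proof of the corresponding $2^{O(n\log\log n)}$ upper bound.

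We also show that, under ETH, two variants have no $2^{o(n\log n)}$-time algorithm, so that exhaustive search is optimal up to the constant in the exponent. The first is to minimise the number of blocking pairs over the maximum-cardinality matchings of a roommates instance with incomplete lists. The second is to find a generous or minimum-regret perfect matching within a given budget of blocking pairs.
\end{abstract}

\section{Introduction}

In the Stable Roommates problem (SR), $n$ agents rank one another and are to be divided into pairs. Two agents block a matching if each would rather be with the other, and a matching is stable if no two agents block it. When agents may leave others off their lists, the problem is called Stable Roommates with Incomplete lists (SRI).

If there are several stable matchings, we can choose between them by their profiles, that is, by how many agents get their first choice, their second choice and so on. This leads to rank-maximal and generous stable matchings. If there is no stable matching, we can ask for an almost-stable matching, which has as few blocking pairs as possible. All three problems are NP-hard.

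Simola and Manlove \cite{SM} compared these criteria experimentally. Their constraint programming model timed out on the almost-stable problem with only 40 agents, which they attributed to the fact that all matchings are candidate solutions. Their integer programming model, in contrast, was often faster on this problem than on the rank-maximal and generous ones. They remarked that the profile-based problems ought to be the easier ones in theory, because stable matchings are so much rarer than matchings. NP-hardness cannot express such a difference. A larger search space does not imply one either: Hamiltonian Cycle has factorially many candidate solutions and is solvable in time $2^{O(n)}$.

We prove that the difference exists, assuming the Exponential Time Hypothesis (ETH), and we determine its size. Our main result is that an almost-stable matching cannot be found in time $2^{o(n\log\log n)}$, even with complete lists. Time $2^{O(n\log\log n)}$ does suffice, so the problem lies strictly between single-exponential and factorial time. We also show that blocking pairs combined with a requirement on size or regret bring us all the way to factorial time. Table~\ref{tab:results} summarises the three levels.

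\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{7.6cm}|l|l|}
\hline
Matching sought & Solvable in & Ruled out by ETH\\
\hline
Egalitarian, rank-maximal or generous stable & $2^{O(n)}$ (known) & \\
\hline
Almost-stable (SR or SRI) & $2^{O(n\log\log n)}$ & $2^{o(n\log\log n)}$ (Thm.~\ref{thm:main})\\
\hline
Fewest blocking pairs among maximum-cardinality matchings (SRI) & $2^{O(n\log n)}$ & $2^{o(n\log n)}$ (Thm.~\ref{thm:perfect})\\
\hline
Generous or minimum-regret among perfect matchings with at most $k$ blocking pairs (SR) & $2^{O(n\log n)}$ & $2^{o(n\log n)}$ (Thm.~\ref{thm:regret})\\
\hline
\end{tabular}
\caption{Running times in terms of the number $n$ of agents. The budget $k$ is part of the input.}
\label{tab:results}
\end{table}

The proof has to overcome two obstacles. First, the partner of a typical agent must encode an unbounded number of bits. Yet two agents can form only one blocking pair, which tests one bit about each of them, and we cannot afford new agents for every constraint. We show how to simulate arbitrary pairwise constraints, boundedly many per agent, by the pairs that are \emph{missing} from cliques of acceptable pairs.

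Second, this simulation works only for perfect matchings, and it gives them many blocking pairs. An almost-stable matching would escape these by leaving agents unmatched. We therefore build a gadget that charges for every agent left out. With linearly many extra agents the charge can be of order $\log n$. Each agent can then hold one of $(\log n)^{\Omega(1)}$ values, which is the source of the factor $\log\log n$.

Section~\ref{sec:background} reviews earlier work and gives the definitions. Section~\ref{sec:hardness} proves the lower bounds, which are the contribution of this paper. Section~\ref{sec:upper} proves the $2^{O(n\log\log n)}$ upper bound, so that the reader can verify tightness. Section~\ref{sec:future} lists open questions.

\section{Background}\label{sec:background}

\subsection{Stable Roommates problem}

Gale and Shapley \cite{GS} introduced SR and gave an instance with no stable matching. Irving \cite{Irving} showed how to decide in polynomial time whether a stable matching exists, and his algorithm extends to SRI \cite{GI}.

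Karlin, Oveis Gharan and Weber \cite{KGW} proved that a stable marriage instance with $n$ men and $n$ women has $2^{O(n)}$ stable matchings. The base has since been brought below 3 \cite{KWY}. Gusfield's algorithm \cite{Gusfield} lists these matchings in polynomial time each. This has the following known consequence (see, for example, \cite{Kavitha}).

\begin{lemma}\label{lem:list}
The stable matchings of an SRI instance with $n$ agents can be listed in time $2^{O(n)}$.
\end{lemma}

Indeed, replace each agent by a man and a woman who inherit the agent's list, and complete the lists at the end. Each stable roommates matching, taken in both directions, extends to a stable matching of this marriage instance. So it suffices to test every subset of every stable marriage. In particular, egalitarian, rank-maximal and generous stable matchings can be found in time $2^{O(n)}$.

\subsection{NP-hardness results and exact algorithms}

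Feder \cite{Feder} proved that finding an egalitarian stable matching is NP-hard. Cooper \cite{Cooper} did the same for rank-maximal and generous stable matchings, and Simola and Manlove \cite{SM} extended this to lists of length at most 3.

Abraham, Bir\'o and Manlove \cite{ABM} showed that the minimum number of blocking pairs in SR is NP-hard to approximate within $n^{1/2-\epsilon}$. Chen et al.\ \cite{CHSY} showed that the problem for SRI is W[1]-hard with respect to the number of blocking pairs. Bir\'o, Manlove and Mittal \cite{BMM} introduced the maximum-cardinality variant for the marriage problem and proved it hard to approximate. Glitzner and Manlove \cite{GM} studied the largest number of blocking pairs containing any one agent. We are not aware of an earlier result that excludes time $2^{O(n)}$ for these problems.

Other hard stability problems with factorially large search spaces do have single-exponential algorithms. Kavitha \cite{Kavitha} gave one for popular roommates, and Miyazaki and Tamaki \cite{MT} recently gave one for maximum weakly stable marriage with ties and incomplete lists.

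\subsection{Related techniques}

Cygan et al.\ \cite{Cygan} proved that, under ETH, Subgraph Isomorphism has no $2^{o(n\log n)}$-time algorithm. We take our first step from them: group the vertices of a 3-colouring instance, and guess how often each colouring of a group is used. Enforcing a linear equation by a quadratic penalty, as we do in Claim~\ref{claim:sign}, is also a standard device. Here its purpose is to cancel unwanted terms.

The nested preference cycles in Lemma~\ref{lem:ternary} resemble a construction of Glitzner and Manlove \cite[Proposition 3.4]{GM}, in which some agent must be in logarithmically many blocking pairs. We order the lists differently, because we need this for the average agent.

\subsection{Formal definitions}

We write $[q]=\{1,\dots,q\}$, and $\log$ is to base 2 unless another base is shown.

\subsubsection{General terminology}

\begin{definition}
An instance of SRI consists of a set of agents, a set of unordered \emph{acceptable pairs} of distinct agents, and for each agent a strict ranking of the agents acceptable to it. In an instance of SR the number of agents is even and all pairs are acceptable. A \emph{matching} is a set of disjoint acceptable pairs. It is \emph{perfect} if it covers every agent.
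\end{definition}

\begin{definition}
In a matching $M$, agent $u$ \emph{wants} an acceptable agent $v$ if $u$ is unmatched or prefers $v$ to its partner $M(u)$. A pair \emph{blocks} $M$ if its two agents want each other. We write $\bp(M)$ for the number of blocking pairs, and call $M$ \emph{stable} if $\bp(M)=0$.
\end{definition}

\begin{definition}[\cite{IPZ}]
The \emph{Exponential Time Hypothesis} states that, for some $\gamma>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\gamma N})$.
\end{definition}

\subsubsection{Optimality criteria}

\begin{definition}
For an instance $I$, let $\beta(I)$ be the minimum of $\bp(M)$ over all matchings. A matching attaining it is \emph{almost-stable}. If $I$ has a perfect matching, let $\beta^*(I)$ be the minimum of $\bp(M)$ over the perfect matchings.
\end{definition}

\begin{definition}
The \emph{profile} of a matching is the vector whose $i$th entry counts the agents matched to their $i$th choice. The \emph{regret} is the largest $i$ for which this entry is positive. Within a given set of matchings, a matching is \emph{rank-maximal} if its profile is lexicographically largest, \emph{generous} if its reversed profile is lexicographically smallest, and \emph{egalitarian} if the sum of the ranks of all partners is smallest. A generous matching has minimum regret within the set.
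\end{definition}

\section{Hardness proofs}\label{sec:hardness}

We treat perfect matchings first. The instances built there are reused in the other two lower bounds.

\subsection{Almost-stable perfect matchings}

\begin{definition}
PERFECT-BP-DEC-SRI is the problem of deciding whether $\beta^*(I)\le k$, given an integer $k$ and an SRI instance $I$ that has a perfect matching.
\end{definition}

\begin{theorem}\label{thm:perfect}
Unless ETH fails, there is a constant $\delta>0$ such that PERFECT-BP-DEC-SRI cannot be solved in time $O(2^{\delta n\log n})$. The same therefore holds for finding a maximum-cardinality matching with the fewest blocking pairs in SRI.
\end{theorem}

We reduce from 3-colouring, in the following form.

\begin{lemma}[{\cite[Lemma 1]{Cygan}}]\label{lem:col}
Unless ETH fails, there is a constant $\gamma>0$ such that 3-colourability of $N$-vertex graphs of maximum degree at most 4 cannot be decided in time $O(2^{\gamma N})$.
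\end{lemma}

\begin{definition}
An SRI instance is \emph{tiled} if its agents are partitioned into sets $A$ and $B$ such that
\begin{enumerate}
\item no acceptable pair lies inside $B$, and
\item the acceptable pairs between $A$ and $B$ form vertex-disjoint complete bipartite graphs, each with sides of equal size, which together cover all agents.
\end{enumerate}
\end{definition}

Acceptable pairs inside $A$ are unrestricted. They can block a perfect matching, but cannot belong to one, since $|A|=|B|$.

\begin{lemma}\label{lem:reduction}
Let $b\ge3$ and $q=3^b$, and let $\nu\ge q^{80}$ be a multiple of $q$. Let $G$ be a graph with $b\nu$ vertices and maximum degree at most 4. In time $2^{O(\nu)}$ we can construct at most $64^\nu$ pairs $(J,\kappa)$ with the following properties. Each $J$ is a tiled instance with at most $6\nu$ agents and lists of length at most $q^{42}$, and each $\kappa$ is an integer. The graph $G$ is 3-colourable if and only if $\beta^*(J)\le\kappa$ for at least one pair.
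\end{lemma}

The proof takes three steps, throughout which $b$, $q$, $\nu$ and $G$ are as in the lemma.

\subsubsection{From colourings to threshold polynomials}

Split the vertices of $G$ into $\nu$ groups of size $b$. We call the groups \emph{variables}, denote their set by $U$, and fix a linear order on $U$. Split $U$ into \emph{blocks} of $q$ variables each. An \emph{assignment} is a vector $r\in[q]^U$. It is \emph{admissible} if it maps each block bijectively onto $[q]$. Let $\inv(r)$ be the number of pairs $u<v$ in a common block with $r_u>r_v$.

\begin{definition}
For $u\in U$ and $a\in[q]$, the \emph{threshold} $T_{u,a}$ is the function of $r$ that equals 1 if $r_u\ge a$ and 0 otherwise. A \emph{threshold polynomial} is a formal sum of an integer constant, \emph{unary terms} $\pm T_{u,a}$, and \emph{binary terms} $\pm T_{u,a}T_{v,a'}$ with $u\ne v$. Terms may be repeated. The \emph{load} is the largest number of terms in which one variable occurs. The polynomial is \emph{simple} if all its binary terms are positive and each pair of variables carries at most one binary term.
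\end{definition}

Number the $q$ ways of giving each vertex of a group one of three colours by $1,\dots,q$. A \emph{labelling} $\lambda$ consists of a non-decreasing map $\lambda_K:[q]\to[q]$ for each block $K$. There are $\binom{2q-1}{q}^{\nu/q}\le4^\nu$ labellings.

A labelling $\lambda$ and an assignment $r$ together colour $G$: the group $u\in K$ receives colouring number $\lambda_K(r_u)$. Let $\mono_\lambda(r)$ be the resulting number of monochromatic edges. Every colouring of $G$ arises from some labelling and some admissible assignment, as we see by sorting the colouring numbers within each block. Hence
\begin{equation}\label{eq:col}
G\text{ is 3-colourable}\iff \min_\lambda\ \min_{r\text{ admissible}}\mono_\lambda(r)\le 0 .
\end{equation}

\begin{claim}\label{claim:poly}
For each labelling $\lambda$, the function $\mono_\lambda-\inv$ is given by a threshold polynomial $F_\lambda$ of load at most $q^4$.
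\end{claim}

\begin{proof}
The function is a signed sum of 0/1-valued functions of one or two variables, one for each edge of $G$ and one for each pair of variables in a block. The indicator of $r_u=a$ is $T_{u,a}-T_{u,a+1}$, with the second term omitted when $a=q$. So each of these functions expands into at most $4q^2$ terms. A variable occurs in at most $4b+q\le3q$ of the functions, and $12q^3\le q^4$.
\end{proof}

\subsubsection{Making the polynomial simple}

An acceptable pair will represent a single positive binary term, so we need simple polynomials. The next claim removes all existing binary terms of one sign, however many of them share a pair of variables. It introduces no new variables.

\begin{claim}\label{claim:sign}
Let $D$ be a positive integer with $7D^6\le\nu$, let $F$ be a threshold polynomial of load at most $D$, and let $\varepsilon\in\{+1,-1\}$. In time $2^{O(\nu)}$ we can construct a family $\mathcal F$ of at most $4^\nu$ threshold polynomials such that:
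\begin{enumerate}
\item[(i)] $F(r)=\min_{F'\in\mathcal F}F'(r)$ for every assignment $r$;
\item[(ii)] each $F'\in\mathcal F$ has load at most $4D^3$;
\item[(iii)] the binary terms of each $F'$ are those of $F$ with sign $-\varepsilon$ together with some new ones, and each new one is the only binary term of $F'$ on its pair of variables;
\item[(iv)] if $\varepsilon=-1$, all new binary terms are positive.
\end{enumerate}
\end{claim}

\begin{proof}
Put $s=D^2$. We first partition the binary terms of sign $\varepsilon$ into \emph{bundles} of at most $s$ terms. We maintain a graph $\Gamma$ on $U$, which initially joins two variables if they carry a binary term of $F$ of either sign. Within a bundle, variables from different terms must be distinct and non-adjacent in the current graph $\Gamma$. When a bundle is finished, we make all its variables pairwise adjacent in $\Gamma$.

A variable belongs to at most $D$ bundles, so its degree in $\Gamma$ never exceeds $D+D(2s-2)<2sD$. The variables of an unfinished bundle and their neighbours therefore number at most $4s^2D$, and they occur in at most $4s^2D^2=4D^6$ terms. Any other unused term of sign $\varepsilon$ can be added to the bundle. So we can keep forming bundles of exactly $s$ terms until at most $4D^6$ binary terms of sign $\varepsilon$ remain. Each remaining term becomes a bundle by itself. As $F$ has at most $\nu D/2$ binary terms, the first stage produces at most $\nu/(2D)$ bundles.

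Consider a bundle with terms $\varepsilon X_1Y_1,\dots,\varepsilon X_mY_m$, where the $X_i$ and $Y_i$ are thresholds of $2m$ distinct variables. Define
\[
L=\sum_{i=1}^m (X_i-\varepsilon Y_i).
\]
The values of $L$ lie in $\{-m,\dots,m\}$ if $\varepsilon=+1$, and in $\{0,\dots,2m\}$ if $\varepsilon=-1$. For an integer $c$ in this range, put
\[
P_c=\tfrac12(L-c)(L-c-1).
\]
Since $L$ is integer-valued, $P_c\ge0$, and $P_c=0$ when $L=c$. Write $L=\sum_{j=1}^{2m}\eta_jZ_j$ with signs $\eta_j$ and thresholds $Z_j$. Using $Z_j^2=Z_j$, we obtain
\begin{equation}\label{eq:expand}
P_c=\sum_{j<j'}\eta_j\eta_{j'}Z_jZ_{j'}\;-\;c\sum_{j:\,\eta_j=1}Z_j\;+\;(c+1)\sum_{j:\,\eta_j=-1}Z_j\;+\;\frac{c(c+1)}2 .
\end{equation}
The first sum contains $-\varepsilon X_iY_i$ for each $i$, which cancels the $i$th term of the bundle.

A member of $\mathcal F$ is obtained by choosing a value $c$ for every bundle, adding the expressions \eqref{eq:expand} to $F$, and carrying out these cancellations. Since $2D^2+1\le4^D$, the number of choices is at most
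\[
(2D^2+1)^{\nu/(2D)}\cdot3^{4D^6}\le2^{\nu}\cdot2^{7D^6}\le4^\nu .
\]

Every member is at least $F$ everywhere. For a given $r$, choosing $c=L(r)$ in each bundle gives equality at $r$. This proves (i).

For (ii), the unary coefficients occurring in \eqref{eq:expand} are integers of absolute value at most $2m$. So a cancelled term containing $u$ is replaced by at most $2m$ unary and $2m-2$ binary terms containing $u$. The load grows by a factor of at most $4s=4D^2$.

Each new binary term lies on a pair that was non-adjacent in $\Gamma$ before its bundle was formed and adjacent afterwards. This proves (iii). Finally, if $\varepsilon=-1$ then every $\eta_j$ is $+1$, which proves (iv).
\end{proof}

Apply Claim~\ref{claim:sign} to $F_\lambda$ with $\varepsilon=+1$ and $D=q^4$. Since $q\ge27$, the resulting polynomials have load at most $q^{13}$. In each of them, a pair of variables carries at most one positive binary term. Apply the claim to each of them again, with $\varepsilon=-1$ and $D=q^{13}$. This is allowed because $7q^{78}\le\nu$. We obtain a family $\mathcal F_\lambda$ of at most $16^\nu$ simple polynomials of load at most $q^{40}$, with
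\begin{equation}\label{eq:family}
\mono_\lambda(r)=\min_{F\in\mathcal F_\lambda}\bigl(F(r)+\inv(r)\bigr)\qquad\text{for every assignment }r .
\end{equation}

\subsubsection{From simple polynomials to preference lists}

\begin{claim}\label{claim:lists}
From a simple threshold polynomial $F$ of load at most $q^{40}$ we can construct, in polynomial time, an integer $\kappa$ and a tiled instance $J$ with at most $6\nu$ agents and lists of length at most $q^{42}$, such that
\[
\beta^*(J)=\kappa+\min_{r\text{ admissible}}\bigl(F(r)+\inv(r)\bigr).
\]
\end{claim}

\begin{proof}
Put $D=q^{40}$ and $Q=2qD\le\nu$. Let $w_{u,a}$ be the total coefficient of the unary term $T_{u,a}$ in $F$, and let $d_{u,a}=D+w_{u,a}$. Then $0\le d_{u,a}\le2D$, so $\sum_a d_{u,a}\le Q$.

Each variable is an agent. For each block $K$ we add \emph{positions} $p_{K,1},\dots,p_{K,q}$. Independently of the blocks, split $U$ into $\lceil\nu/Q\rceil$ sets of size at most $Q$. Give each set $Q$ \emph{guards}, and give each guard its own \emph{mate}. There are at most $2\nu$ guards, and thus at most $6\nu$ agents.

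The list of a variable $u$ in block $K$ consists of segments $1,\dots,q$, in this order. Segment $a$ contains
\begin{enumerate}
\item first, every variable $v$ such that $F$ has a term $T_{u,a}T_{v,a'}$ for some $a'$;
\item next, $d_{u,a}$ guards of the set containing $u$ that are not yet on the list;
\item last, the position $p_{K,a}$.
\end{enumerate}
As $F$ is simple, no variable is listed twice. A position lists the variables of its block in increasing order. A guard lists the variables that list it, followed by its mate. A mate lists only its guard. Every list has length at most $D+Q+q\le q^{42}$.

Let $A$ consist of the variables and guards, and $B$ of the positions and mates. The instance is tiled. Its perfect matchings are exactly the matchings $M_r$ with $r$ admissible, where $M_r$ pairs each $u\in K$ with $p_{K,r_u}$ and each guard with its mate.

In $M_r$, a variable $u$ wants a variable or guard in its segment $a$ exactly when $r_u\ge a$. The blocking pairs are therefore as follows.
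\begin{itemize}
\item Two variables carrying the term $T_{u,a}T_{v,a'}$ block exactly when this term equals 1.
\item A guard wants every variable on its list, so $u$ blocks with exactly $\sum_a d_{u,a}T_{u,a}(r)$ guards. This number equals $Dr_u+\sum_a w_{u,a}T_{u,a}(r)$.
\item A variable $u$ blocks with the position held by another variable $v$ of its block exactly when $r_v<r_u$ and $u<v$. There are $\inv(r)$ such pairs.
\end{itemize}
Every admissible $r$ satisfies $\sum_u r_u=\nu(q+1)/2$. Hence $\bp(M_r)=F(r)+\inv(r)+\kappa$, where $\kappa$ is $D\nu(q+1)/2$ minus the constant of $F$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Apply Claim~\ref{claim:lists} to every $F\in\mathcal F_\lambda$, for every labelling $\lambda$. This gives at most $4^\nu\cdot16^\nu$ pairs $(J,\kappa)$. By \eqref{eq:family}, the smallest value of $\beta^*(J)-\kappa$ over these pairs is the minimum in \eqref{eq:col}.
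\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
Let $G$ have $N$ vertices and maximum degree at most 4, with $N$ large. Take $b=\lfloor\frac1{100}\log_3N\rfloor$, so that $q\le N^{1/100}$. Add fewer than $bq$ isolated vertices to make the number of vertices $b\nu$ with $q\mid\nu$. Then $\nu=\Theta(N/\log N)$, so $\nu\ge q^{80}$.

Lemma~\ref{lem:reduction} produces $2^{o(N)}$ instances in time $2^{o(N)}$. Each has $n\le6\nu$ agents, so $n\log n=O(N)$. An algorithm with running time $O(2^{\delta n\log n})$ would thus decide whether $G$ is 3-colourable in time $2^{C\delta N+o(N)}$, for an absolute constant $C$. For small $\delta$ this contradicts Lemma~\ref{lem:col}.
\end{proof}

\subsection{Generous and minimum-regret matchings with a budget}

\begin{definition}
REGRET-BP-DEC-SR is the problem of deciding, given an SR instance and integers $k$ and $R$, whether some perfect matching has regret at most $R$ and at most $k$ blocking pairs.
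\end{definition}

\begin{theorem}\label{thm:regret}
Unless ETH fails, there is a constant $\delta>0$ such that REGRET-BP-DEC-SR cannot be solved in time $O(2^{\delta n\log n})$. The same therefore holds for finding a generous or a minimum-regret matching among the perfect matchings with at most $k$ blocking pairs.
\end{theorem}

\begin{proof}
Take a pair $(J,\kappa)$ from the proof of Theorem~\ref{thm:perfect}, and put $R=q^{42}\le\nu$. Add $2R$ \emph{fillers}, arranged in couples. A filler ranks the other member of its couple first, then the remaining fillers, and then the agents of $J$. An agent of $J$ continues its list with the fillers, and then with the agents of $J$ it has not yet listed.

A perfect matching of $J$ together with the couples has regret at most $R$ and no additional blocking pairs. Conversely, a filler gives every agent of $J$ a rank greater than $R$, and so does an agent of $J$ to every agent of $J$ that was unacceptable to it. A perfect matching of regret at most $R$ therefore contains a perfect matching of $J$, and inherits its blocking pairs.

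So the answer for $k=\kappa$ is yes exactly when $\beta^*(J)\le\kappa$. There are at most $8\nu$ agents, and we conclude as in Theorem~\ref{thm:perfect}.
\end{proof}

\subsection{Almost-stable SR}

We now drop every requirement on the matching and prove our main result.

\begin{definition}
BP-DEC-SR is the problem of deciding whether $\beta(I)\le k$, given an SR instance $I$ and an integer $k$.
\end{definition}

\begin{theorem}\label{thm:main}
Unless ETH fails, there is a constant $\delta>0$ such that BP-DEC-SR cannot be solved in time $O(2^{\delta n\log\log n})$. The same therefore holds for finding an almost-stable matching in SR or SRI.
\end{theorem}

\subsubsection{Two instances with many blocking pairs}

The first instance has many blocking pairs, all of which disappear when one agent leaves. Let $C_\tau$ have agents $0,1,\dots,2\tau$, where agent $i$ has the list $i+1,i+2,\dots,i+2\tau$ modulo $2\tau+1$.

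\begin{lemma}\label{lem:cyclic}
We have $\beta(C_\tau)\ge\tau$. If agent $0$ is removed, the pairs $\{i,i+\tau\}$ for $1\le i\le\tau$ form a stable matching.
\end{lemma}

\begin{proof}
Every matching leaves some agent unmatched, and by symmetry we may assume it is agent $0$. In a matched pair $i<j$, agent $j$ prefers $0$ to $i$. Every other unmatched agent also wants $0$. So at least $\tau$ of the other $2\tau$ agents block with $0$.

For the second statement, place $1,\dots,2\tau$ on a circle. Each agent wants exactly the next $\tau-1$ agents, so no two agents want each other.
\end{proof}

The second instance has many blocking pairs per agent. Let $H_h$ have agent set $\{0,1,2\}^h$. For distinct agents $x$ and $y$, let $\ell$ be the largest index with $x_\ell\ne y_\ell$, and put
\[
\sigma(x,y)=\begin{cases}-\ell&\text{if }y_\ell\equiv x_\ell+1\pmod 3,\\ +\ell&\text{otherwise.}\end{cases}
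\]
Note that $\sigma(y,x)=-\sigma(x,y)$. Agent $x$ ranks all other agents $y$ in increasing order of $\sigma(x,y)$, with equal values ordered arbitrarily.

\begin{lemma}\label{lem:ternary}
We have $\beta(H_h)\ge\bigl(\frac{h+1}{81}-\frac12\bigr)3^h$.
\end{lemma}

\begin{proof}
Fix a matching $M$. Put $\rho(x)=\sigma(x,M(x))$ if $x$ is matched, and $\rho(x)=h+1$ otherwise. Then $x$ wants $y$ whenever $\sigma(x,y)<\rho(x)$. Let $n_j$ be the number of agents with $\rho(x)=j$. We have $n_{-j}=n_j$ for $1\le j\le h$. We bound the quantity
\[
\Phi=\sum_{j=1}^{h+1}3^jn_j
\]
from both sides.

An \emph{$\ell$-cluster} is a set of $3^\ell$ agents that agree in coordinates $\ell+1,\dots,h$. Its size is odd, so one of its agents is unmatched or matched outside it. This agent has $|\rho(x)|>\ell$. Hence $2\sum_{j>\ell}n_j\ge3^{h-\ell}$ for $0\le\ell\le h$. Multiply by $3^\ell$ and sum over $\ell$. Since $2\sum_{\ell=0}^{j-1}3^\ell<3^j$, we get
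\begin{equation}\label{eq:phi}
\Phi\ge(h+1)3^h .
\end{equation}

Now let $d(y)$ be the number of blocking pairs containing $y$. Fix $1\le\ell\le h$ and an $(\ell-1)$-cluster $Y$, of size $z=3^{\ell-1}$. Let $Y^-$ be the cluster obtained from $Y$ by subtracting 1 modulo 3 in coordinate $\ell$. Let $p$ count the agents $y\in Y$ with $\rho(y)=\ell+1$, and let $w$ count the agents $x\in Y^-$ with $\rho(x)\le-\ell$.

Each of the $p$ agents wants every other agent of $Y\cup Y^-$. It is wanted by the other $p-1$ of them. It is also wanted by the $z-w$ agents $x\in Y^-$ with $\rho(x)>-\ell$, because $\sigma(x,y)=-\ell$ for all $y\in Y$. With $\theta=2/9$ we have $p^2\ge2\theta pw-\theta^2w^2$, and $0\le w\le z$. Therefore
\[
\sum_{y\in Y:\ \rho(y)=\ell+1}(d(y)+1)\ \ge\ p^2+p(z-w)\ \ge\ 2\theta pw-\theta^2zw+2\theta p(z-w)\ =\ \tfrac49pz-\tfrac4{81}zw .
\]
The map $Y\mapsto Y^-$ permutes the $(\ell-1)$-clusters. Summing over $Y$ thus gives
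\[
\sum_{y:\ \rho(y)=\ell+1}(d(y)+1)\ \ge\ \frac4{81}\,3^{\ell+1}n_{\ell+1}-\frac4{81}\,3^{\ell-1}\sum_{j=\ell}^{h}n_j .
\]
Sum this over $1\le\ell\le h$, using $\sum_{\ell=1}^{j}3^{\ell-1}<3^j/2$. Each agent occurs on the left at most once, and those with $\rho(y)=1$ do not occur. We obtain
\[
2\bp(M)+3^h-n_1\ \ge\ \frac4{81}(\Phi-3n_1)-\frac2{81}\Phi .
\]
Hence $2\bp(M)+3^h\ge\frac2{81}\Phi$, and the lemma follows from \eqref{eq:phi}.
\end{proof}

\subsubsection{Forcing a perfect matching}

\begin{lemma}\label{lem:force}
Let $J$ be a tiled instance with $m$ agents and lists of length at most $\Delta$. There is an SR instance $I$ with at most $2m+2^{O(\Delta)}$ agents such that $\beta(I)=\beta^*(J)$. It can be constructed in time polynomial in its size.
\end{lemma}

A separate penalty gadget for each agent of $B$ would need too many agents. Instead, the agents of $B$ that leave $J$ all queue for the same sequence of gadgets. Either they fill whole gadgets, which then have many blocking pairs inside, or they pass over free places and block with those.

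\begin{proof}
Put $\tau=4\Delta$, $h=81\tau+40$ and $S=3^h$. By Lemma~\ref{lem:ternary}, $\beta(H_h)\ge\tau S$. We first build an SRI instance $I'$ by adding \emph{bins} to $J$. A bin consists of a \emph{core} and some further agents called \emph{doors}. Each door has an \emph{owner} in the core.
\begin{itemize}
\item A \emph{small bin} has a copy of $C_\tau$ as its core, and one door, owned by agent $0$.
\item A \emph{large bin} has a copy of $H_h$ as its core, and $S$ doors, one owned by each core agent.
\end{itemize}
In both cases, every matching of the core has at least $\tau$ blocking pairs per door of the bin.

We use a sequence of $\tau(S+1)$ small bins followed by $\lceil|B|/S\rceil$ large bins. Each owner puts its door at the top of its list. Each door lists all of $B$, in any order, and then its owner. Each agent of $B$ appends all the doors to its list, bin by bin in the order of the sequence. Since $|B|=m/2$, the number of agents is at most
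\[
m+(m+2S)+\tau(S+1)(2\tau+2)=2m+2^{O(\Delta)} .
\]

\begin{claim}\label{claim:up}
The instance $I'$ has a perfect matching with exactly $\beta^*(J)$ blocking pairs.
\end{claim}

\begin{proof}
Take a perfect matching of $J$ with $\beta^*(J)$ blocking pairs. Match each door to its owner, and match the rest of each small core as in Lemma~\ref{lem:cyclic}. Owners have their first choices, no agent of $B$ wants a door, and the other agents of a small core do not block with each other. So no new blocking pair arises.
\end{proof}

Now let $M$ be any matching of $I'$, and let $X$ be the set of agents of $B$ that are not matched to an agent of $A$.

\begin{claim}\label{claim:charge}
At least $\tau|X|/2$ blocking pairs of $M$ contain an agent from outside $J$.
\end{claim}

\begin{proof}
Call a door \emph{free} if it is not matched to an agent of $B$. A free door wants every agent of $B$. Call a bin \emph{full} if it has no free door. Each $x\in X$ is of exactly one of four types.
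\begin{enumerate}
\item Agent $x$ is unmatched. There are at least $|B|+\tau$ doors, so at least $\tau$ are free, and $x$ blocks with all of these.
\item Agent $x$ is matched to a door of a full bin. The core agents of this bin are unmatched or matched among themselves. So the core contains at least $\tau$ blocking pairs for each agent of $X$ matched into the bin.
\item Agent $x$ is matched to a door of a non-full bin that is preceded by at least $\tau$ non-full bins. Then $x$ blocks with a free door in each of those bins.
\item Agent $x$ is matched to a door of a non-full bin that is preceded by fewer than $\tau$ non-full bins.
\end{enumerate}
We have found $\tau$ blocking pairs for each agent of the first three types, and all these pairs are distinct. It remains to show that at most half of $X$ is of type 4.

Agents of type 4 are matched into at most $\tau$ bins, so there are at most $\tau S$ of them. Suppose there is at least one. Its bin has both a free door and a door that is not free, so it is large. Every small bin precedes it, and hence fewer than $\tau$ small bins are non-full. At least $\tau S$ small bins are then full, which gives at least $\tau S$ agents of type 2.
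\end{proof}

\begin{claim}\label{claim:down}
We have $\bp(M)\ge\beta^*(J)$.
\end{claim}

\begin{proof}
Let $M_0$ consist of the pairs of $M$ between $A$ and $B$. It leaves exactly $2|X|$ agents of $J$ uncovered. As $J$ is tiled, $M_0$ extends to a perfect matching $M^*$ of $J$.

At most $2\Delta|X|$ of the pairs blocking $M^*$ in $J$ contain an agent not covered by $M_0$. All the others also block $M$, since their agents have the same partners in both matchings. So $M$ has at least $\beta^*(J)-2\Delta|X|$ blocking pairs inside $J$. Claim~\ref{claim:charge} supplies $\tau|X|/2=2\Delta|X|$ more.
\end{proof}

Finally, obtain $I$ from $I'$ by appending all missing agents to the end of each list. The matching of Claim~\ref{claim:up} is perfect, so the number of agents is even. Nobody wants an appended agent in this matching, so $\beta(I)\le\beta^*(J)$.

Conversely, take any matching of $I$ and delete the pairs that are unacceptable in $I'$. An agent that loses its partner in this way already wanted everyone on its list in $I'$. So every pair that blocks the smaller matching in $I'$ also blocks the original matching in $I$. By Claim~\ref{claim:down}, $\beta(I)\ge\beta^*(J)$.
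\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G$ have $N$ vertices and maximum degree at most 4, with $N$ large. This time take $b=\lfloor\frac1{50}\log_3\log N\rfloor$, so that $q\le(\log N)^{1/50}$. Pad $G$ with isolated vertices as before. Then $\nu=\Theta(N/\log\log N)$, so $\nu\ge q^{80}$.

Lemma~\ref{lem:reduction} produces $2^{o(N)}$ pairs $(J,\kappa)$ in time $2^{o(N)}$. The lists have length at most $\Delta=q^{42}=o(\log N)$. Lemma~\ref{lem:force} therefore turns each $J$ into an SR instance $I$ with $\beta(I)=\beta^*(J)$ and with
\[
n\le12\nu+N^{o(1)}=O(N/\log\log N)
\]
agents. In particular $n\log\log n=O(N)$.

The graph $G$ is 3-colourable exactly when $\beta(I)\le\kappa$ for one of the pairs. An algorithm for BP-DEC-SR with running time $O(2^{\delta n\log\log n})$ would decide this in time $2^{C\delta N+o(N)}$, for an absolute constant $C$. For small $\delta$ this contradicts Lemma~\ref{lem:col}.
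\end{proof}

\section{Tightness of the bounds}\label{sec:upper}

Theorems~\ref{thm:perfect} and~\ref{thm:regret} are tight because there are at most $n^n$ matchings. In this section we verify that Theorem~\ref{thm:main} is tight as well.

\begin{theorem}\label{thm:upper}
An almost-stable matching of an SRI instance with $n$ agents can be found deterministically in time $2^{O(n\log\log n)}$.
\end{theorem}

We first bound the number of blocking pairs. The proof obtains a fractional matching from a fixed-point theorem, in the spirit of Aharoni and Fleiner \cite{AF}. It also uses Edmonds' theorem \cite{Edmonds}: a non-negative vector $x$ on the edges of a graph is a convex combination of matchings if the edges at each vertex have total weight at most 1, and the edges inside each odd vertex set $W$ have total weight at most $(|W|-1)/2$.

\begin{lemma}\label{lem:nlogn}
Every SRI instance $I$ with $n$ agents has $\beta(I)\le2n\ln n$.
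\end{lemma}

\begin{proof}
Let $E$ be the set of acceptable pairs. For $x\in[0,1]^E$ and $e=\{u,v\}\in E$, put
\[
g_u(e)=\max\Bigl(0,\ 1-\sum_{f}x_f\Bigr),\qquad \mu_e=\min\bigl(g_u(e),g_v(e)\bigr),
\]
where $f$ ranges over the pairs containing $u$ that $u$ prefers to $e$. By Brouwer's theorem, the continuous map $x\mapsto(\mu_e^2/2)_{e\in E}$ has a fixed point in $[0,1]^E$. Let $x$ be one.

We show by induction that any $j$ pairs containing an agent $u$ have total weight at most $1-\frac1{j+1}$. This is clear for $j=0$. Otherwise, let $e$ be the one that $u$ likes least, and let the others have total weight $1-t$, so that $1/j\le t\le1$. Then $g_u(e)\le t$, and hence
\[
t-x_e\ \ge\ t-\frac{t^2}2\ \ge\ \frac1j-\frac1{2j^2}\ \ge\ \frac1{j+1}.
\]
It follows that the weight at each agent is at most $1-1/n$. It also follows that the weight inside a non-empty set $W$ is at most $\frac12|W|(1-1/|W|)=(|W|-1)/2$. By Edmonds' theorem there is a random matching $M$ that contains each pair $e$ with probability $x_e$.

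For $e=\{u,v\}$, agent $u$ wants $v$ with probability $g_u(e)-x_e$. So $e$ blocks $M$ with probability at most
\[
\mu_e=\frac{2x_e}{\mu_e}\le\frac{2x_e}{g_u(e)}+\frac{2x_e}{g_v(e)} .
\]
We have $x_e/g_u(e)\le\ln g_u(e)-\ln(g_u(e)-x_e)$. Along the list of $u$ these differences telescope, and their sum is at most $\ln n$. The expected number of blocking pairs is therefore at most $2n\ln n$.
\end{proof}

The algorithm separates an optimal matching from its blocking pairs by hashing, as in the random separation method \cite{CCC}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $M$ be an almost-stable matching and $P$ its set of blocking pairs. By Lemma~\ref{lem:nlogn}, $|P|\le k=\lceil2n\ln n\rceil$. If $M\subseteq E'\subseteq E\setminus P$, then $M$ is stable in the instance restricted to the pairs in $E'$.

Put $t=\lceil k\log n\rceil$. There is an explicit family of $n^{O(1)}$ functions $E\to[t]$ such that any two distinct elements collide under at most a $1/t$ fraction of the functions \cite{CW}. For some function $\phi$ in the family, the set $P'=\{e\in P:\phi(e)\in\phi(M)\}$ thus has size at most $kn/(2t)\le n/(2\log n)$.

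We try every $\phi$, every set $Z\subseteq[t]$ with $|Z|\le n/2$, and every set $P'\subseteq E$ with $|P'|\le n/(2\log n)$. The number of choices is at most
\[
n^{O(1)}\cdot(2\mathrm et/n)^{n/2}\cdot(n^2)^{n/(2\log n)}=2^{O(n\log\log n)} .
\]
For each choice, we use Lemma~\ref{lem:list} to list the stable matchings of the instance restricted to $E'=\phi^{-1}(Z)\setminus P'$. Of all the matchings listed, we return one with the fewest blocking pairs in the original instance. With the right $\phi$ and $P'$, and with $Z=\phi(M)$, the list contains $M$.
\end{proof}

\section{Conclusions and future work}\label{sec:future}

Under ETH, the optimal running time for almost-stable roommates is $2^{\Theta(n\log\log n)}$. The problem is thus harder in the worst case than finding egalitarian, rank-maximal or generous stable matchings. Requiring maximum cardinality, or bounded regret in a perfect matching, raises the optimal running time to $2^{\Theta(n\log n)}$. These are asymptotic worst-case statements with very large constants, and they do not predict how solvers behave on the random instances of \cite{SM}.

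The bundles of Claim~\ref{claim:sign} create many triangles of acceptable pairs, so Theorem~\ref{thm:perfect} does not cover the marriage problem. Can a maximum-cardinality matching with the fewest blocking pairs be found in time $2^{O(n)}$ in the bipartite case?

Our reductions also depend on exact cancellation in the number of blocking pairs. It would be interesting to know whether a constant-factor approximation is possible in time $2^{O(n)}$, and whether similar lower bounds hold for the minimax objective of \cite{GM}.

\end{document}
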